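# Barriers around the minima of Gaussian fields in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a typical minimum of an isotropic Gaussian field in $N\to\infty$ dimensions is a trap. The correlator $f$ is assumed smooth, decaying, admissible in every dimension and not a single exponential. Minima of a given energy are weighted equally. Let $\epsilon_c$ be the energy, found by Bray and Dean, below which minima are the dominant critical points. We prove that the barrier between a typical minimum and lower ground is $o(N)$ above $\epsilon_c$ and at least of order $N$ below it. Above $\epsilon_c$ we find, to leading order, the exponential cost of a small extensive barrier. If $f'f'''>2f''^2$ at the origin, the barrier jumps at $\epsilon_c$. If $f'f'''<2f''^2$, it grows as $(\epsilon_c-\epsilon)^3$, and we compute it near $\epsilon_c$ up to an error of fifth order, which vanishes under one further inequality on $f$. The same barrier then governs the Langevin exit time, when the temperature is sent to zero after $N\to\infty$.

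---

Gaussian fields in many dimensions serve as model landscapes for glasses, for hard optimization problems and for the vacua of string theory. Their critical points can be counted. Fyodorov [1] obtained the total number, and Bray and Dean [2] resolved it by energy and index. They found an energy $\epsilon_c$ below which minima are the dominant critical points, although most minima lie at a higher energy $\epsilon_m$. The interest of $\epsilon_c$ comes from the belief that it marks the onset of activated dynamics. A count cannot establish this, since a minimum is a trap only if every way out of it climbs an extensive barrier.

Barriers have been studied mainly in spherical spin glasses. The Franz–Parisi potential [3] bounds them from below, and free energy barriers yield proofs of slow dynamics [4]. Replica calculations locate the saddles near a minimum [5,6], and particular paths and instantons have been computed [7]. An exact escape rate is known for a spiked quadratic landscape [8]. These works do not identify the lowest way out of a typical minimum in a rugged landscape. Here we construct a path that meets the Franz–Parisi bound, exactly for some correlators and up to fifth order in the squared distance for the others. Its energy at each distance is that of the algorithms of Subag [9] and Sellke [10], and the task is to attain these energies along one continuous curve. The result shows that extensive barriers appear precisely at $\epsilon_c$.

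The field $\phi$ on $\mathbb R^N$ is centered, with $\langle\phi({\bf x})\phi({\bf y})\rangle=Nf(|{\bf x}-{\bf y}|^2/2N)$. By Schoenberg's theorem [11], a smooth decaying $f$ that is admissible for all $N$ has the form
$$f(t)=\int_{(0,\infty)}e^{-st}\,\nu(ds),$$
where $\nu$ is a positive measure with all moments finite. We assume this throughout. We also assume that $\nu$ is not a single atom, which is the case $Q^*>0$ of [2]. Write $f_k=(-1)^kf^{(k)}>0$ and $g_k=f_k(0)$. Each $f_k$ is strictly log-convex, so $g_k^2<g_{k-1}g_{k+1}$. Set
$$\epsilon_c=-\frac{g_0g_2+g_1^2}{g_1\sqrt{g_2}},\qquad \Delta=\frac{g_1(\epsilon-\epsilon_c)}{g_0g_2-g_1^2},\qquad \theta=\sqrt{\frac12\Big(1-\frac{g_2^2}{g_1g_3}\Big)}. \tag{1}$$
Thus $\theta<1/2$ means $g_1g_3<2g_2^2$.

We work with $U(x)=\phi(\sqrt N x)/N$ and its Hessian $H=\nabla^2U(0)$. By the Kac–Rice formula [12], the landscape seen from a minimum of energy $N\epsilon$, chosen with the flat measure, has law
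$$P_\epsilon(\mathcal A)=\frac{\langle 1_{\mathcal A}\,1_{H>0}\det H\mid U(0)=\epsilon,\ \nabla U(0)=0\rangle}{\langle 1_{H>0}\det H\mid U(0)=\epsilon,\ \nabla U(0)=0\rangle}. \tag{2}$$
The field is ergodic, so this law also describes frequencies in a single infinite sample. The *depth* of the minimum is
$$D=\inf_\Gamma\ \max_{x\in\Gamma}\ [U(x)-U(0)],$$
where $\Gamma$ runs over continuous paths from $0$ to a point with $U<U(0)$. The barrier is $ND$. Call an event *likely* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

**Theorem 1.** *The following hold under $P_\epsilon$.*

*(a) Let $\epsilon>\epsilon_c$. For every $d>0$, the event $D<d$ is likely. More precisely, as $d\to0$ the upper and lower limits in $N$ of $N^{-1}\ln P_\epsilon(D\ge d)$ are both*
$$-(2+o(1))\,\theta\sqrt{g_3\Delta^3d}. \tag{3}$$

*(b) Let $\epsilon<\epsilon_c$. There is $d>0$ such that $D\ge d$ is likely. If $\theta>1/2$, the same $d$ works for all $\epsilon<\epsilon_c$.*

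*(c) Let $\theta<1/2$. There is a constant $C$ such that, for all $\epsilon<\epsilon_c$ close enough to $\epsilon_c$ and every $\eta>0$, it is likely that*
$$B(\epsilon)-C|\Delta|^5-\eta\ \le\ D\ \le\ B(\epsilon)+\eta .$$
*Here $B$ is the explicit integral (15), and*
$$B(\epsilon)=\frac{g_2^3}{g_3}\,\frac{2-3\theta}{3\theta(1-2\theta)^2}\,|\Delta|^3+O(\Delta^4). \tag{4}$$
*If also $2g_2g_4>3g_3^2$, one may take $C=0$, so that $D\to B(\epsilon)$ in probability.*

We begin by describing the field around the minimum. On a sphere about the origin $U$ is a spherical spin glass [13], and we need to extend all these spin glasses jointly into their balls. On the convex set $\{(\rho,y):|y|^2\le\rho\}$, let $\Phi$ be the centered Gaussian field with
$$N\langle\Phi(\rho,y)\Phi(\rho',y')\rangle=f\Big(\frac{\rho+\rho'}2-y\cdot y'\Big)=\sum_{p\ge0}f_p\Big(\frac{\rho+\rho'}2\Big)\frac{(y\cdot y')^p}{p!}. \tag{5}$$
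Each term is a covariance. Hence $\Phi=\sum_p\Phi_p$, with independent $\Phi_p$ homogeneous of degree $p$ in $y$. We may take $U(x)=\Phi(|x|^2,x)$ and use (2) on this larger probability space. Then $U(0)=\Phi_0(0)$, $\nabla U(0)=\nabla_y\Phi_1(0,0)$, and
$$H=G+zI,\qquad G=\nabla_y^2\Phi_2(0,0),\qquad z=2\Phi_0'(0).$$
The matrix $G$ is GOE with off-diagonal variance $g_2/N$. Its limiting spectrum is the semicircle on $[-z_0,z_0]$, where $z_0=2\sqrt{g_2}$.

Given $U(0)=\epsilon$, $\nabla U(0)=0$ and $z$, Gaussian regression gives
$$\Phi(\rho,y)=m_z(\rho)+h(\rho,y),\qquad m_z(\rho)=-af_0(\rho/2)-bf_1(\rho/2), \tag{6}$$
where $ag_0+bg_1=-\epsilon$ and $ag_1+bg_2=z$. Before the weight in (2) is applied, $h$ is a centered Gaussian field independent of $z$. It differs from the unconditioned $\Phi$ only in the components $p=0,1$. At fixed $\rho$ its covariance is
$$N^{-1}\big[f(\rho-y\cdot y')-c(\rho)\,y\cdot y'+{\rm const}\big],\qquad c(\rho)=f_1(\rho/2)^2/g_1. \tag{7}$$

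Let $\Omega(z)$ be the average of $\ln|z+\lambda|$ over the semicircle. Define $J(z)=-\infty$ for $z<z_0$, and
$$J(z)=\Omega(z)-\frac{(z+g_1\epsilon/g_0)^2}{2(g_2-g_1^2/g_0)}\qquad(z\ge z_0).$$
The first lemma is the stiffness argument of [2], in the form that we need.

**Lemma 1.** *(i) An event for $h$ whose Gaussian probability is at most $e^{-cN}$, or at most $e^{-cN^2}$, has the same property under $P_\epsilon$ with a smaller $c$.*

*(ii) Under $P_\epsilon$, $z$ obeys a large deviation principle with speed $N$ and rate $\max J-J$. The lower bound remains valid if we also impose an event for $h$ whose Gaussian probability tends to one.*

*Proof.* Given $U(0)=\epsilon$, the variable $z$ is Gaussian, and the quadratic term in $J$ is its rate. The weight $w=1_{H>0}\det H$ has second moment at most $e^{CN}$. By Cauchy–Schwarz, events of probability $e^{-cN^2}$ can therefore be discarded.

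The Wasserstein-1 distance from the spectrum of $G$ to the semicircle tends to zero in mean, and is $N^{-1/2}$-Lipschitz in the Frobenius norm. It thus exceeds a fixed $\eta$ with probability at most $e^{-cN^2}$. Suppose that it does not. Bounding $\ln|\lambda|$ by $\ln\max(|\lambda|,\sqrt\eta)$ gives $w\le e^{N(\Omega(z)+o_\eta(1))}$ uniformly in $z$, where $o_\eta(1)\to0$ as $\eta\to0$. Moreover $w=0$ unless $z\ge z_0-o_\eta(1)$.

Conversely, the extreme eigenvalues of $G$ converge to $\pm z_0$. With probability tending to one, we therefore have $w\ge e^{N(\Omega(z)-o(1))}$ on compact subsets of $(z_0,\infty)$. Since $h$ and $z$ are independent, Laplace's method gives both claims. ∎

The function $J$ is strictly concave on $[z_0,\infty)$, with $J'=\Omega'-b$. Also $\Omega'(z)=1/(\kappa\sqrt{g_2})$ at $z=\sqrt{g_2}(\kappa+1/\kappa)$, $\kappa\ge1$. At the maximizer $\bar z$, whether interior or equal to $z_0$, we consequently have
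$$a=\frac{\kappa\sqrt{g_2}}{g_1},\qquad b=\frac{\bar\kappa}{\sqrt{g_2}},\qquad \bar\kappa=\begin{cases}1/\kappa,&\kappa\ge1,\\ 2-\kappa,&\kappa\le1.\end{cases} \tag{8}$$
The relation $\epsilon=-ag_0-bg_1$ is a decreasing bijection between $\kappa\in\mathbb R$ and $\epsilon\in\mathbb R$, and $\kappa=1$ corresponds to $\epsilon_c$. For $\epsilon>\epsilon_c$ we have $\bar z=z_0$, $1-\kappa=\sqrt{g_2}\,\Delta$ and $J'(z_0)=-\Delta$. For $\epsilon<\epsilon_c$ we have $\bar z>z_0$ and $\kappa-1=\sqrt{g_2}|\Delta|+O(\Delta^2)$.

By Lemma 1(i), we may now study $h$ under its Gaussian law. Fix $\Lambda<\infty$ and restrict to $\rho\le\Lambda$.

**Lemma 2.** *There is $C$ such that, for every $\eta>0$, the following is likely to hold at all $(\rho,y)$ simultaneously. The derivatives of $h$ of order at most five have operator norm at most $C$, and $\nabla_y^2h$ has at least five eigenvalues below $-2\sqrt{f_2(\rho-|y|^2)}+\eta$.*

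*Proof.* A derivative of $h$, evaluated on unit vectors, is a Gaussian process on a bounded set of dimension $O(N)$. Since the $g_k$ are finite, its variance is $O(1/N)$ and its canonical metric is at most $O(N^{-1/2})$ times the Euclidean one. Dudley's bound and the Borell–TIS inequality [12] give the first claim.

At a fixed point, the restriction of $\nabla_y^2h$ to $y^\perp$ is GOE with off-diagonal variance $f_2(\rho-|y|^2)/N$. By interlacing and the spectral concentration used above, the second claim, with $\eta/2$, fails there with probability at most $e^{-cN^2}$. Take a union bound over a fine net of $e^{O(N)}$ points, and use the bound on third derivatives. ∎

The input from spin glass theory is the zero-temperature Crisanti–Sommers formula, proved by Chen and Sen [14, Theorem 1 and Proposition 1]. Let a centered Gaussian field on the unit sphere have covariance $\xi(n\cdot n')/N$, where $\xi(q)=\sum_{p\ge0}\gamma_p^2q^p$ and $\xi''(1)<\infty$. Let $M_N$ be its expected maximum. Then
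$$\limsup_N M_N\le\frac12\Big[\xi'(0)Z(0)+\int_0^1\Big(\xi''Z+\frac1Z\Big)dq\Big] \tag{9}$$
for every positive, continuous, concave, nonincreasing $Z$ on $[0,1]$, and
$$M_N\to\sqrt{\xi'(1)}\quad\text{if}\quad\xi'(1)\ge\xi''(1). \tag{10}$$

In [14] the coefficients decay rapidly and the linear term is a deterministic field. Our linear term is equivalent to such a field by rotation invariance, and a constant term does not affect $M_N$. The decay assumption is removed by truncating the series. Truncation preserves the condition in (10), and by the Sudakov–Fernique inequality the tail changes $M_N$ by at most $\sqrt{\xi'_{\rm tail}(1)}$. Borell–TIS turns (9) and (10) into likely bounds on the maximum itself.

For $\rho>0$, define $t=t(\rho)\in(0,\rho)$ by
$$f_1(t)-(\rho-t)f_2(t)=c(\rho). \tag{11}$$
The left side has derivative $(\rho-t)f_3(t)>0$ in $t$. At $t=\rho$ it exceeds $c(\rho)$, by strict log-convexity. At $t=0$ it is smaller, since Jensen's inequality gives $c(\rho)\ge g_1e^{-\rho g_2/g_1}>g_1-\rho g_2$. Thus $t(\rho)$ is unique and smooth. Put
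$$r=\rho-t,\qquad A(\rho)=r\sqrt{f_2(t)}+\int_0^t\sqrt{f_2(s)}\,ds .$$
Let $\zeta=f_2^{-1/2}$, let $X$ be its least concave majorant on $[0,t]$, and put
$$\omega(\rho)=\frac12\int_0^t\frac{(X-\zeta)^2}{X\zeta^2}\,ds .$$
Then $\omega=0$ if $\zeta$ is concave on $[0,t]$. In general $\omega=O(\rho^5)$ as $\rho\to0$. Indeed $\zeta(s)+Cs(t-s)$ is concave for large $C$, so $0\le X-\zeta\le Ct^2$.

The next lemma provides the wall.

**Lemma 3.** *For every $\eta>0$, it is likely that $h(\rho,x)\ge-A(\rho)-\omega(\rho)-\eta$ whenever $|x|^2=\rho\le\Lambda$.*

*Proof.* Fix $\rho$. Since $\zeta$ increases, $X$ is nondecreasing with $X(t)=\zeta(t)$. Extend it as a constant to $[t,\rho]$; it remains concave. Apply (9) to $-h$ with $Z(q)=X(\rho(1-q))/\rho$. By (7), the bound is
$$\frac12\Big[(f_1(\rho)-c)X(\rho)+\int_0^\rho\Big(f_2X+\frac1X\Big)ds\Big].$$
The boundary term and the integral over $[t,\rho]$ contribute
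$$\tfrac12\big[(f_1(t)-c)\zeta(t)+r/\zeta(t)\big]=r\sqrt{f_2(t)},$$
by (11). The integral over $[0,t]$ contributes $\int_0^t\sqrt{f_2}+\omega$. A finite grid of radii and Lemma 2 complete the proof. ∎

We build the path in two stages. The first takes place inside the balls, at squared radius $r(\rho)$. There the ground state is macroscopically unique, so it cannot jump as $\rho$ varies.

**Lemma 4.** *Fix $0<\rho_0<\Lambda$ and $\eta>0$. It is likely that there is a continuous curve $y(\rho)$, $\rho_0\le\rho\le\Lambda$, with $|y|^2=r$ and $h(\rho,y)\le-r\sqrt{f_2(t)}+\eta$.*

*Proof.* Fix $\rho$. The field $n\mapsto h(\rho,\sqrt r\,n)$ on the unit sphere has $\xi(q)=f(\rho-rq)-crq+{\rm const}$. By (11),
$$\xi'(1)=\xi''(1)=r^2f_2(t).$$
Put $k_\rho(n)=h(\rho,\sqrt r\,n)+\sqrt{\xi'(1)}$. By (10), $\min k_\rho$ is likely to lie within any fixed tolerance of zero.

Now consider pairs with $n_1\cdot n_2=q$, and write $Q_{ij}=n_i\cdot n_j$. Compare the process $-\sum_ih(\rho,\sqrt r\,n_i)$ with $N^{-1/2}\sum_iY_i\cdot n_i$, where the Gaussian vectors $Y_i$ have covariances $\xi'(Q_{ij})I$. The function $\xi$ is convex on $[-1,1]$, so for any second such pair,
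$$\xi(Q_{ij})-\xi(n_i\cdot n_j')\le\xi'(Q_{ij})\,(Q_{ij}-n_i\cdot n_j').$$
The linear process therefore has the larger increments. Write it in terms of $Y_1\pm Y_2$ and $n_1\pm n_2$. Sudakov–Fernique then bounds the expected maximum of the first process by
$$\sqrt{(1+q)(\xi'(1)+\xi'(q))}+\sqrt{(1-q)(\xi'(1)-\xi'(q))}.$$
By Cauchy–Schwarz this is strictly less than $2\sqrt{\xi'(1)}$, unless $\xi'(q)=q\xi'(1)$. But $\xi'$ is strictly convex on $[-1,1]$ and tangent to that line at $q=1$. The inequality is thus strict for every $q<1$.

Fix $\eta'>0$. A finite grid of overlaps, Borell–TIS and Lemma 2 now give $\eta_\rho>0$ such that the set $\{k_\rho\le\eta_\rho\}$ is likely to have diameter at most $\eta'$.

By Lemma 2, $k_\rho(n)$ has a deterministic modulus of continuity in $(\rho,n)$, independent of $N$. Each $\rho$ therefore has a deterministic neighborhood in which all minimizers of $k_{\rho'}$ are likely to belong to $\{k_\rho\le\eta_\rho\}$. Take a finite subcover of $[\rho_0,\Lambda]$, and then a fine partition, each of whose intervals lies in one member of the cover. The minimizers at consecutive partition points are within distance $\eta'$. Join them by great circle arcs and multiply by $\sqrt{r(\rho)}$. For small $\eta'$ and small mesh, this is the required curve. ∎

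The second stage carries the whole curve out to the spheres. It is Subag's Hessian descent [9], performed continuously in a parameter.

**Lemma 5.** *For every $\eta>0$, it is likely that there is a continuous curve $x(\rho)$, $0\le\rho\le\Lambda$, with $|x|^2=\rho$ and $h(\rho,x)\le-A(\rho)+\eta$.*

*Proof.* We first make a selection. Let a symmetric matrix $M(\rho)$ and vectors $y(\rho)\neq0$, $p(\rho)$ be continuous on a compact interval. Suppose that $M$ always has at least five negative eigenvalues. We claim that for any $\eta'>0$ there is a continuous unit vector $v(\rho)$ with
$$v\cdot y=0,\qquad|v\cdot p|\le\eta',\qquad v\cdot Mv\le\eta'. \tag{12}$$
Take a fine partition $(\rho_i)$. Choose successively a unit vector $v_i$ in the negative spectral subspace of $M(\rho_i)$, orthogonal to the four vectors $y(\rho_i)$, $p(\rho_i)$, $v_{i-1}$ and $M(\rho_i)v_{i-1}$. On each interval, rotate $v_{i-1}$ into $v_i$ along a quarter circle. By uniform continuity, $|v\cdot y|$, $|v\cdot p|$ and the positive part of $v\cdot Mv$ tend to zero with the mesh. Projecting onto $y^\perp$ and normalizing gives (12).

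Start from the curve $y_0(\rho)$ of Lemma 4, and fix a large integer $L$. Given $y_j(\rho)$, apply (12) with
$$y=y_j,\qquad p=\nabla_yh(\rho,y_j),\qquad M=\nabla_y^2h(\rho,y_j)+\Big(2\sqrt{f_2(\rho-|y_j|^2)}-\eta'\Big)I,$$
as Lemma 2 allows. Set $y_{j+1}=y_j+\sqrt{t/L}\,v$. Then $\rho-|y_j|^2=t(1-j/L)$, and Taylor's formula gives
$$h(\rho,y_{j+1})-h(\rho,y_j)\le-\frac tL\sqrt{f_2(t(1-j/L))}+C\eta'+CL^{-3/2}.$$
Sum over $j<L$, choosing $L$ large and then $\eta'$ small. The curve $x=y_L$ has the required property on $[\rho_0,\Lambda]$. For small $\rho_0$, a straight segment from the origin completes it. ∎

Define the two profiles
$$V(\rho)=m_{\bar z}(\rho)-\epsilon-A(\rho),\qquad V_-(\rho)=V(\rho)-\omega(\rho).$$
Lemmas 1, 3 and 5 together prove our general result.

**Theorem 2.** *For all $\epsilon$, $\Lambda$ and $\eta>0$, the following are likely under $P_\epsilon$.*

*(i) Every $x$ with $|x|^2\le\Lambda$ satisfies $U(x)-\epsilon\ge V_-(|x|^2)-\eta$.*

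*(ii) There is a continuous path with $|x(\rho)|^2=\rho$ and $U(x(\rho))-\epsilon\le V(\rho)+\eta$ for $0\le\rho\le\Lambda$.*

To extract the depth we need the shape of $V$. Introduce
$$R=\frac{\sqrt{g_2}\,f_1(\rho/2)}{g_1\sqrt{f_2(t)}},\qquad S=\frac{f_2(\rho/2)}{\sqrt{g_2f_2(t)}} .$$
Differentiating (11) gives $rf_3(t)\,t'=f_2(t)(1-RS)$, and hence $A'=\frac12\sqrt{f_2(t)}\,(1+RS)$. From (6) and (8), $m_{\bar z}'=\frac12\sqrt{f_2(t)}\,(\kappa R+\bar\kappa S)$. Therefore
$$\frac{2V'}{\sqrt{f_2(t)}}=\begin{cases}(\kappa R-1)(1-S/\kappa),&\epsilon\le\epsilon_c,\\[2pt] (R-1)(1-S)-(1-\kappa)(R-S),&\epsilon\ge\epsilon_c.\end{cases} \tag{13}$$

Equation (11) can also be written as
$$\int_t^\rho(\rho-s)f_3(s)\,ds=f_1(\rho)-c(\rho)=\tfrac12g_3\theta^2\rho^2+O(\rho^3).$$
It follows that $r=\theta\rho+O(\rho^2)$. With $\sigma=g_3/g_2$, so that $g_2/g_1=\sigma(1-2\theta^2)$, we obtain
$$R=1-\tfrac12\sigma\theta(1-2\theta)\rho+O(\rho^2),\qquad S=1-\tfrac12\sigma\theta\rho+O(\rho^2). \tag{14}$$
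The formula for $t'$ then gives $t'\to1-\theta$ and $R'\to-\frac12\sigma\theta(1-2\theta)$ as $\rho\to0$.

*Proof of Theorem 1(b).* Here $\bar z>z_0$, so the lowest eigenvalue of $H$ is likely to be bounded away from zero. By Lemma 2, $U>\epsilon$ in a punctured ball whose radius is independent of $N$. Suppose that $V_->0$ on $(0,\rho]$. Theorem 2(i) then excludes lower points from the whole ball $|x|^2\le\rho$. Every path to lower ground must cross its boundary, so $D\ge V_-(\rho)-\eta$ is likely for each $\eta>0$.

Such a $\rho$ exists, because $V'(0)>0$ by (13) and $\omega=O(\rho^5)$.

If $\theta>1/2$, then $R>1>S$ for small $\rho$. For all $\kappa>1$ we then have
$$(\kappa R-1)(1-S/\kappa)\ge(R-1)(1-S)\ge c\rho^2.$$
Hence $V_-\ge c'\rho^3$ on an interval that does not depend on $\epsilon$. ∎

*Proof of Theorem 1(c).* Put $\delta=\kappa-1$. Now $R$ strictly decreases near zero. For small $\delta$, the equation $\kappa R=1$ has a unique small solution $\rho_*$. By (13), $V$ increases up to $\rho_*$ and then decreases on the rest of a fixed neighborhood of zero. Define
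$$B(\epsilon)=V(\rho_*)=\frac12\int_0^{\rho_*}\sqrt{f_2(t(\rho))}\,(\kappa R-1)(1-S/\kappa)\,d\rho. \tag{15}$$
For bounded $u=\sigma\theta\rho/(2\delta)$, Eqs. (13) and (14) give
$$V=\frac{\sqrt{g_2}\,\delta^3}{\sigma\theta}\Big[u+\theta u^2-\frac{1-2\theta}3u^3+O(\delta u)\Big].$$
The maximum is at $u=(1-2\theta)^{-1}+O(\delta)$, which yields (4).

The profile becomes negative at a bounded value of $u$, so Theorem 2(ii) gives $D\le B+\eta$. On $(0,\rho_*]$ we have $V\ge c\delta^2\rho$ and $\omega\le C\delta^4\rho$, so $V_->0$ there. The argument for (b) now gives $D\ge B-\omega(\rho_*)-\eta$, with $\omega(\rho_*)=O(\delta^5)$.

Finally, $\zeta''=\frac14f_2^{-5/2}(3f_3^2-2f_2f_4)$. If $2g_2g_4>3g_3^2$, then $\zeta$ is concave near zero and $\omega(\rho_*)=0$ for small $\delta$. ∎

*Proof of Theorem 1(a).* By (13) and (14), both $V$ and $V_-$ equal $-K\rho^2+O(\rho^3)$, where $K=\theta^2g_3\Delta/4>0$.

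For the lower bound in (3), impose $z\approx z_0+\mu$ with $\mu>0$ small, and let $h$ be typical. By Lemma 1(ii) the exponential rate of this event is $(\Delta+o(1))\mu$. The Hessian has a gap, and $m_z-m_{z_0}=\mu(\rho/2+O(\rho^2))$. Lemma 3 and the argument for (b) give $D\ge(1-O(\mu))\mu^2/(16K)$. Taking $\mu=(4+o(1))\sqrt{Kd}$ proves the lower bound.

For the upper bound we need a path whose failure probability does not depend on $d$. Fix $\eta>0$. Let $v$ be a lowest unit eigenvector of $G$, and let $\mu=v\cdot Hv$. Denote by $U_3$ and $U_4$ the cubic and quartic Taylor terms of $U$ at the origin. Condition on $G$ and $z$. From (5)–(7):

- The projection $p$ of $\nabla U_3(v)$ onto $v^\perp$ is centered, isotropic and Gaussian, with variance $g_3(1+\theta^2)/(2N)$ per coordinate. The two contributions come from $\Phi_3$ and $\partial_\rho\Phi_1$.
- The variable $U_4(v)$ is Gaussian, with variance $O(1/N)$ and mean $\frac12m_z''(0)-\frac\sigma4\,v\cdot Gv$.

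It is likely that $|z-z_0|\le\eta$ and $|v\cdot Gv+z_0|\le\eta/2$. Take
$$x=\sqrt\rho\,v+\rho\,w,\qquad w=-(G+z_0+\eta)^{-1}p .$$
Choose the sign of $v$ so that $U_3(v)\le0$; this changes neither $p$ nor $U_4(v)$. Since $w\perp v$ and $w\cdot Hw\le-w\cdot p$, Taylor's formula gives
$$U(x)-\epsilon\le\tfrac12\mu\rho+\big[U_4(v)+\tfrac12w\cdot p\big]\rho^2+C_\eta\rho^{5/2}.$$
Use concentration of Gaussian quadratic forms and $\Omega'(z_0)=g_2^{-1/2}$. The bracket is then likely to be within $o_\eta(1)$ of
$$-\frac{ag_2+bg_3}8+\frac{g_3}{2\sqrt{g_2}}-\frac{g_3(1+\theta^2)}{4\sqrt{g_2}}=-K,$$
where $a,b$ are given by (8).

Thus for any $0<K'<K$ there is a fixed interval of $\rho$ on which $U(x)-\epsilon\le\mu\rho/2-K'\rho^2$, except on an event of probability $e^{-cN}$. The constant $c$ does not depend on $d$. For small $d$, outside this event, $D\ge d$ forces $\mu\ge4\sqrt{K'd}$.

For any fixed tolerance, the lowest eigenvalue of $G$ exceeds $-z_0$ by that tolerance with probability at most $e^{-cN^2}$. So we must also have $z\ge z_0+4\sqrt{K'd}-o(1)$. Lemma 1(ii), with $d\to0$ and then $K'\to K$, gives (3). The first assertion of (a) follows by monotonicity in $d$. ∎

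These barriers also determine lifetimes. This needs an argument, since the classical Arrhenius law takes the temperature to zero at fixed $N$. Consider the Langevin dynamics
$$dx_s=-\nabla U(x_s)\,ds+\sqrt{2T/N}\,dW_s,\qquad x_0=0,$$
and let $\tau$ be its exit time from the ball $\mathcal B=\{|x|^2<\rho_1\}$.

**Theorem 3.** *Let $\epsilon<\epsilon_c$, and suppose that $V_-\ge0$ on $[0,\rho_1]$. Let $B_-$ and $B_+$ be the maxima of $V_-$ and $V$ on this interval. For every $\eta>0$ and every sufficiently small fixed $T>0$,*
$$B_--\eta\le\frac TN\ln\tau\le B_++\eta$$
*with probability tending to one as $N\to\infty$.*

In case (c) of Theorem 1 we may take $\rho_1=\rho_*$. Then $B_+=B$ and $B_-\ge B-C|\Delta|^5$.

*Proof.* Work on the events of Theorem 2 and Lemma 2. Constants $C$ are independent of $\eta,T,N$, and it suffices to prove the claim with $C\eta$ for small $\eta$. Put $\beta=N/T$. Normalize volume so that the ball $\mathcal B_0=\{|x|<\eta\}$ has volume one. For small $T$, the volume of $\mathcal B$ and its packing number at scale $\eta$ are at most $e^{\beta\eta}$. Let $d\pi=e^{-\beta(U-\epsilon)}dx$, so that $\pi(\mathcal B)\le e^{2\beta\eta}$.

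For $0<\lambda\le1$, let $\chi(x)=\mathbb E_xe^{-\lambda\tau}$, extended by one outside $\mathcal B$. Among functions equal to one on the boundary, $\chi$ minimizes $\int_{\mathcal B}(\beta^{-1}|\nabla\chi|^2+\lambda\chi^2)\,d\pi$. Integration by parts also gives
$$\int|\nabla\chi|^2d\pi=\beta\lambda\int\chi(1-\chi)\,d\pi\le\beta\lambda\,\pi(\mathcal B). \tag{16}$$

For the lower bound on $\tau$, shrink the ball to a radius at which $V_-=B_-$. A linear cutoff in a boundary layer of width $\eta$ is a test function, and gives
$$\int_{\mathcal B_0}\chi^2dx\le\lambda^{-1}e^{-\beta(B_--C\eta)}.$$

For the upper bound, use the original ball and prolong the path of Theorem 2(ii) radially by $\eta$. Successive last exits from balls of radius $\eta$ replace it by a polygon with at most $e^{C\beta\eta}$ edges. Translate $\mathcal B_0$ along this polygon until it lies outside $\mathcal B$. Throughout the swept region $U-\epsilon\le B_++C\eta$. Cauchy–Schwarz and (16) give
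$$\Big(\int_{\mathcal B_0}(1-\chi)\,dx\Big)^2\le\lambda\,e^{\beta(B_++C\eta)}.$$

Let $\psi(x)$ be the probability, starting at $x$, that $\beta^{-1}\ln\tau$ lies outside $[B_--L\eta,B_++L\eta]$. Markov's inequality and the two estimates give $\int_{\mathcal B_0}\psi\,dx\le e^{-\beta(L-C)\eta/2}$.

It remains to start at the origin. Since $|\nabla U|\le C$, for small $T$ the process stays in $\mathcal B_0$ until time $s=\eta/(2C)$ with probability tending to one. Up to that time, its Girsanov density relative to free diffusion has second moment at most $e^{C\beta\eta}$. Free diffusion at time $s$ has density at most $(C\eta/T)^{N/2}\le e^{\beta\eta}$. By Cauchy–Schwarz, the mean of $\psi(x_s)$ tends to zero when $L$ is a large constant. The Markov property finishes the proof. ∎

All the cases of Theorem 1 occur. The correlator $e^{-t}+e^{-5t}/100$ satisfies both inequalities in (c), so its depth near $\epsilon_c$ is given exactly by (15). The correlator $e^{-t}+e^{-10t}/100$ has $\theta>1/2$, so its depth jumps. The standard power laws $f(t)=(1+t)^{-\gamma}$, $\gamma>0$, have $\theta=(2\gamma+4)^{-1/2}$ and obey the cubic law.

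For power laws the absence of a barrier above $\epsilon_c$ extends to every fixed distance. Put $n=\gamma+1$. If $R=1$ at some $\rho>0$, Eq. (11) reduces to
$$(1+\rho/2)^{2n/(n+1)}=1+\frac{n\rho}{n+1},$$
which contradicts Bernoulli's inequality. By (14), therefore, $R<1$ for all $\rho>0$. Log-convexity gives $S\le R$. Equation (13) now shows that $V$ decreases on the whole half-line when $\epsilon\ge\epsilon_c$.

It is instructive to compare with the mixed spherical models. There Kent-Dobias [6] found, by a replica calculation, that the arrangement of stationary points near a marginal minimum changes at the threshold energy. Above it, the nearest stationary points lie higher than the minimum, and he inferred that such minima are separated by extensive barriers. We have not treated the spherical model. In the Euclidean model, however, Theorem 1(a) shows that there is no extensive barrier above the threshold. The reason is that the effective quartic coefficient $-K$ along a soft mode, once the other modes have relaxed, is negative exactly when $\epsilon>\epsilon_c$.

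Some cases remain open. We have excluded the single exponential, for which $\theta=0$ and the amplitude in (4) diverges. We have not determined the depth at $\epsilon_c$ itself, or its growth law when $\theta=1/2$. Outside case (c), Theorem 2 gives bounds on the depth below $\epsilon_c$ that need not coincide.

To summarize, for the correlators considered here, the energy at which minima come to dominate the count of critical points is also the energy at which typical minima acquire extensive barriers. The far more numerous minima at $\epsilon_m$ have none. When $\theta<1/2$ the barrier opens according to the cubic law (4), and when $\theta>1/2$ it opens with a jump.

---

[1] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).

[2] A. J. Bray and D. S. Dean, Phys. Rev. Lett. **98**, 150201 (2007).

[3] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[4] G. Ben Arous and A. Jagannath, Commun. Math. Phys. **361**, 1 (2018).

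[5] V. Ros, G. Biroli and C. Cammarota, EPL **126**, 20003 (2019), arXiv:1809.05440.

[6] J. Kent-Dobias, SciPost Phys. **16**, 001 (2024), arXiv:2306.12779.

[7] V. Ros, G. Biroli and C. Cammarota, arXiv:2006.08399; T. Rizzo, arXiv:2012.09556; A. Pacco, G. Biroli and V. Ros, J. Phys. A **57**, 07LT01 (2024).

[8] R. Gheissari, C. Grant and T. Yu, arXiv:2604.20008.

[9] E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021).

[10] M. Sellke, *Optimizing mean field spin glasses with external field*, Electron. J. Probab. **29** (2024).

[11] I. J. Schoenberg, Ann. Math. **39**, 811 (1938).

[12] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[13] Y. V. Fyodorov and H.-J. Sommers, Nucl. Phys. B **764**, 128 (2007).

[14] W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017), arXiv:1512.08492.
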